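# On the Complexity of Bounded ILP-Consistency with a Fixed Negative Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded ILP-consistency problem asks for a Horn clause with at most $k$ literals, and without function symbols or constants, that subsumes all given positive examples and no given negative example. Gottlob, Leone and Scarcello proved it $\Sigma_2^P$-complete for polynomially bounded $k$. We show that it is $\Sigma_2^P$-hard even to distinguish inputs with a solution of at most $k$ literals from inputs with no solution of any size. This holds with one binary predicate and one fixed negative example of six literals, the number of positive examples being unbounded. For the same negative example and $k$ written in binary, the problem is $\mathbf{NEXP}^{\mathbf{NP}}$-complete. We also classify all fixed finite sets of negative examples. For polynomially bounded $k$, each gives a problem that is either in $\mathbf{NP}$ or $\Sigma_2^P$-complete already with one positive example, according to an explicit algebraic criterion.

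## 1 Introduction

A basic task of inductive logic programming (ILP) is to find a short clause that is consistent with given examples. Gottlob, Leone and Scarcello [8, Theorem 5] showed that the associated decision problem, for function-free Horn clauses under subsumption and without background knowledge, is $\Sigma_2^P$-complete. Their reduction uses a growing number of predicates and of negative examples. It also depends on the exact value of the size bound $k$: on their instances, a slightly longer clause can be consistent although the encoded formula is false.

One may therefore hope that the problem becomes easier if the size bound is relaxed, or if the negative examples are few and simple. In the present paper we show that it stays hard when both concessions are made together. Consider the negative example

$$K_3:\quad \leftarrow arc(0,1)\wedge arc(1,0)\wedge arc(0,2)\wedge arc(2,0)\wedge arc(1,2)\wedge arc(2,1).$$

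Our results, all in the setting of [8], are the following.

- *Relaxing the bound does not help.* Let $K_3$ be the only negative example and $arc$ the only predicate. It is $\Sigma_2^P$-hard to distinguish sets of positive examples that have a consistent clause with at most $k$ literals from those that have no consistent clause at all (Theorem 5). Consequently, unless the polynomial hierarchy collapses, these clauses are not PAC-learnable by clauses in polynomial time, even with an $\mathbf{NP}$ oracle (Corollary 6).
- *The polynomial bound on $k$ can be dropped.* For $k$ in binary the problem is complete for $\mathbf{NEXP}^{\mathbf{NP}}$, again with $K_3$ as the only negative example (Theorem 8).
- *Fixed negative examples obey a dichotomy.* Fix a finite set of negative examples, none of which maps homomorphically into another; this is no loss of generality. For polynomially bounded $k$, the problem is in $\mathbf{NP}$ if every member has a Siggers polymorphism. Otherwise it is $\Sigma_2^P$-complete, already with one positive example (Theorem 9). Every example without such a polymorphism also satisfies the first two results, once its body is repeated under a constant number of renamings of the predicates (Theorem 10).

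All these results rest on one reduction (Proposition 4). It replaces arbitrary negative examples by $K_3$, preserves the existence of a consistent clause, and changes the size of the shortest one by at most a polynomial factor.

## 2 Preliminaries and Previous Results

### 2.1 Complexity Theory

We write $\Sigma_2^P=\mathbf{NP}^{\mathbf{NP}}$. Deciding the validity of $\exists X\forall Y E$, with $E$ in 3DNF, is $\Sigma_2^P$-complete. In the class $\mathbf{NEXP}^{\mathbf{NP}}$, oracle queries may be exponentially long.

We use the standard normal form for both classes. For a language $\mathcal L$ in $\Sigma_2^P$ there are a set of pairs $V\in\mathbf{NP}$ and a polynomial $p$ such that, for every $n\ge p(|w|)$,

$$w\in\mathcal L\iff \exists x\in\{0,1\}^n\ \ (w,x)\notin V. \tag{1}$$

For $\mathcal L$ in $\mathbf{NEXP}^{\mathbf{NP}}$ the same holds for every $n\geq 2^{p(|w|)}$. In both cases $x$ is a padded accepting computation, with certificates for the positive oracle answers.

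### 2.2 Inductive Logic Programming

We work in the setting $\mathcal S_{HC}$ of [8]. Examples are function-free ground Horn clauses. Hypotheses are Horn clauses with neither function symbols nor constants. There is no background knowledge.

A clause is a finite set of literals, and $|C|$ is its number of literals. A predicate together with a sign is a *signed predicate*. We write $C\to D$ if $C\vartheta\subseteq D$ for some map $\vartheta$ from the terms of $C$ to terms. For a hypothesis $C$ this says that $C$ subsumes $D$. Any function-free Horn clause can be read as a hypothesis or as an example, by regarding its terms as variables or as constants.

We identify a digraph $G$ with the headless clause that has a body atom $arc(u,v)$ for each arc $(u,v)$. Thus $|G|$ counts arcs, and $G\to K_3$ iff $G$ is 3-colorable.

**Definition 1.** Let $E^+$ and $E^-$ be finite nonempty sets of examples. A hypothesis $C$ is *consistent* if $C\to A$ for every $A\in E^+$ and $C\not\to B$ for every $B\in E^-$. The least number of literals of a consistent hypothesis is denoted by $\operatorname{opt}(E^+,E^-)$; it is $\infty$ if there is none. The *bounded ILP-consistency problem* asks whether $\operatorname{opt}(E^+,E^-)\le k$. Unless stated otherwise, $k$ is written in unary, which expresses the polynomial bound of [8].

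The *product* $\Pi$ of clauses $A_1,\dots,A_n$ has one literal for each tuple $(\lambda_1,\dots,\lambda_n)$ of literals $\lambda_i\in A_i$ with a common signed predicate. Its $j$-th argument is the tuple of the $j$-th arguments of the $\lambda_i$. A product of Horn clauses is Horn. This is Plotkin's least generalization [14], with all terms read as variables.

**Lemma 2.** *Let $\Pi$ be the product of the positive examples. Then $\operatorname{opt}(E^+,E^-)$ is the least size of a subset of $\Pi$ that maps into no negative example. In particular, it equals $\operatorname{opt}(\{\Pi\},E^-)$.*

PROOF. Every subset of $\Pi$ maps into each positive example by a projection. Conversely, let $C$ be consistent. Its substitutions into the positive examples combine into a map $\vartheta$ with $C\vartheta\subseteq\Pi$. We have $|C\vartheta|\le|C|$, and $C\vartheta\to B$ would imply $C\to B$. □

### 2.3 Complexity Results in ILP

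Besides [8], the closest results concern the fitting of conjunctive queries; see [5] for an overview. Willard [17] proved that deciding whether a product of given structures maps into a given structure is $\mathbf{NEXP}$-complete. Ten Cate and Dalmau [4] obtained this for digraphs. So deciding whether $\operatorname{opt}$ is finite is $\mathbf{coNEXP}$-complete.

Ten Cate, Funk, Jung and Lutz [6, Lemma 5.5], building on Haussler [9] and Kietz [12], showed over a fixed signature that it is $\mathbf{NP}$-hard to distinguish a short fitting query from none. In all these reductions the negative examples depend on the input. Theorem 5 raises the last result to the level of the upper bound of [8], and fixes the negative example.

With one positive example, the problem asks for a smallest unsatisfiable part of a constraint system. Propositional problems of this kind are known to be $\Sigma_2^P$-complete [13] and hard to approximate [16].

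We borrow several techniques.

- Lemma 3 combines the encoding of formulas in [8] with Haussler's way of forcing binary choices by positive examples [9].
- Levels and oriented paths, used in Proposition 4, are standard tools for digraph homomorphisms [10].
- Lemma 7 follows Umans [16] in creating a gap by encoding the existential witness redundantly. It represents an exponential grid as a product in the manner of [17, 4].
- Theorem 9 uses the usual gadget made of powers of a structure, as in [1].

## 3 The Bounded ILP-Consistency Problem with One Fixed Negative Example

We first obtain the desired gap without restricting the predicates or the negative example.

**Lemma 3.** *From a formula $\exists X\forall Y E$, with $E$ in 3DNF, one can compute in polynomial time $E^+$, $E^-$ and $k$ such that $\operatorname{opt}(E^+,E^-)\le k$ if the formula is valid, and $\operatorname{opt}(E^+,E^-)=\infty$ otherwise.*

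PROOF. Let $X=\{x_1,\dots,x_m\}$ with $m\geq1$. Let $E=E_1\vee\dots\vee E_r$, and let $\bar z_\kappa$ be the triple of variables of $E_\kappa$.

The only negative example $B$ is headless. Its body contains $p_\kappa(\bar f)$ for every triple $\bar f\in\{0,1\}^3$ that falsifies $E_\kappa$, and $val_{j,c}(c)$ for every $j\le m$ and $c\in\{0,1\}$. For $\beta\in\{0,1\}^m$ put

$$C_\beta=\ \leftarrow\bigwedge_{\kappa\le r}p_\kappa(\bar z_\kappa)\wedge\bigwedge_{j\le m}val_{j,\beta_j}(x_j).$$

Then $C_\beta\to B$ iff some assignment to $Y$ falsifies $E(\beta,Y)$.

Let $S$ consist of all body atoms $p_\kappa(\bar z_\kappa)$ and all body atoms $val_{j,c}(x_j)$. Let $S_{j,c}$ be $S$ without $val_{j,1-c}(x_j)$. For $j\le m$, the positive example $A_j$ is the union of copies of $S_{j,0}$ and $S_{j,1}$ on disjoint sets of constants.

The product of $A_1,\dots,A_m$ is the disjoint union, over all $\beta$, of the products of $S_{1,\beta_1},\dots,S_{m,\beta_m}$. Each predicate occurs only once in $S$, so the part for $\beta$ is a copy of $C_\beta$.

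If the formula is valid, some $C_\beta$ is consistent, and it has $k=r+m$ literals. Otherwise every part maps into $B$, hence so does the whole product, and Lemma 2 gives $\operatorname{opt}=\infty$. □

The next step is to replace the negative examples by $K_3$. Ordinary gadget reductions to 3-colorability do not suffice. In the product of the transformed examples, a vertex of one gadget is paired with vertices of unrelated gadgets, and these mixed tuples may create new obstructions to coloring. We orient the gadgets so that the mixed tuples can always be colored.

**Proposition 4.** *Given $E^+=\{A_1,\dots,A_n\}$ and $E^-$, one can compute in polynomial time digraphs $G(A_1),\dots,G(A_n)$ and an integer $M\geq 1$ such that*

$$\operatorname{opt}(E^+,E^-)\ \le\ \operatorname{opt}\big(\{G(A_1),\dots,G(A_n)\},\{K_3\}\big)\ \le\ M\cdot\operatorname{opt}(E^+,E^-).$$

*The number $M$ is bounded by a polynomial in the size of $E^-$ and in the number and arities of the predicates of $E^+$.*

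PROOF. Throughout, clauses to be transformed use only signed predicates of $E^+$.

*The formula $\Phi(C)$.* Let $E^-=\{B_1,\dots,B_r\}$. Give binary codes of a common length to the indices $1,\dots,r$ and to the constants of $E^-$.

For a signed predicate $R$ of arity $\rho$, take a polynomial-size circuit with input blocks $\bar s,\bar v_1,\dots,\bar v_\rho$. It tests whether these blocks are the codes of some $j,b_1,\dots,b_\rho$ with $R(b_1,\dots,b_\rho)\in B_j$. Introducing variables $\bar z$ for the gates gives a 3CNF formula $\psi_R(\bar s,\bar v_1,\dots,\bar v_\rho,\bar z)$ that can be satisfied by a choice of $\bar z$ exactly when the test succeeds. We regard $\psi_R$ as a list of *disjunctions*. Each has three *positions* $0,1,2$, holding possibly negated variables, with repetitions allowed.

For a clause $C$, let

$$\Phi(C)=\bigwedge_{\lambda=R(a_1,\dots,a_\rho)\in C}\psi_R(\bar s,\bar v_{a_1},\dots,\bar v_{a_\rho},\bar z_\lambda).$$

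There is one block $\bar s$ in all, one block $\bar v_a$ for each term, and one block $\bar z_\lambda$ for each literal. The disjunctions are indexed by pairs $(\lambda,\kappa)$, where $\kappa$ is an index in $\psi_R$. By construction,

$$\Phi(C)\text{ is satisfiable}\iff C\to B_j\text{ for some }j. \tag{2}$$

*Types.* A *type* is a triple $(R,\kappa,q)$, where $q$ is a position of the $\kappa$-th disjunction of $\psi_R$. Number the types $\tau=1,\dots,T$ and put $H=T+10$. Colors are elements of $\mathbb Z_3$. With each type $\tau=(R,\kappa,q)$ we associate the following data.

- Let $\alpha_0\in\{0,1\}$ be the value of the variable in position $q$ that makes this position false. For every integer $t$ put $\alpha_t=\alpha_0+(2\alpha_0-1)t \bmod 3$. Any three consecutive values are distinct, $\alpha_{-1}=1-\alpha_0$, and $\alpha_1=2$.
- Let $a=\tau+4$. Choose $b\in\{1,2,3\}$ so that $L=H+2b$ satisfies $\alpha_{L-1}=q$. This is possible because $2(2\alpha_0-1)$ is invertible modulo 3.

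*The digraph $G(C)$.* It consists of the following parts.

1. Three *hubs* $h_0,h_1,h_2$, with arcs $(h_0,h_1)$, $(h_0,h_2)$ and $(h_1,h_2)$.
2. A vertex for each disjunction of $\Phi(C)$, and a vertex $x$ with an arc $(x,h_2)$ for each variable $x$ occurring in $\Phi(C)$.
3. For each $\lambda\in C$ and each type $\tau=(R,\kappa,q)$, where $R$ is the signed predicate of $\lambda$, a *wire* $(\lambda,\tau)$. This is a path $w_0,\dots,w_L$ with new inner vertices. Its end $w_L$ is the disjunction $(\lambda,\kappa)$, and $w_0$ is the variable in position $q$ of that disjunction. The first $a$ arcs point forward, the next $b$ point backward, and the remaining ones point forward. We call these the three *runs*.
4. For each wire, an arc $(w_1,h_{\alpha_2})$ and, for $2\le t\le L-1$, a new vertex, the *guard* of $w_t$. The guard has an arc to $w_t$ and arcs to the two hubs $h_c$ with $c\ne\alpha_{t+1}$.

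For example, take a wire that starts at an unnegated variable, and give each $h_c$ the color $c$. The colors available to $w_0,w_1,w_2,w_3$ are $\{0,1\},\{2,0\},\{1,2\},\{0,1\}$. If $w_0$ has color 0, the colors $2,1,0$ are forced. If it has color 1, the colors $0,2,1$ may be used instead.

*Fact a).* If $C\vartheta\subseteq A$, then $\vartheta$ induces a homomorphism from $G(C)$ to $G(A)$. If $C$ is nonempty, then $|G(C)|\le M|C|$, where $M=4(T+16)^2$.

The homomorphism fixes the hubs and $\bar s$. It sends $\bar v_a$ to $\bar v_{a\vartheta}$, $\bar z_\lambda$ to $\bar z_{\lambda\vartheta}$, and the wire $(\lambda,\tau)$ with its guards to the wire $(\lambda\vartheta,\tau)$ with its guards. For the size, each literal has at most $T$ wires, and each wire accounts for fewer than $4L\le4(T+16)$ arcs.

*Fact b).* If $G(C)$ is 3-colorable, then $\Phi(C)$ is satisfiable.

Rename the colors so that $h_c$ has color $c$. The variables then have colors 0 and 1, which define an assignment. On each wire, $w_t$ cannot have color $\alpha_{t+1}$ for $t\le L-1$, so it has color $\alpha_{t-1}$ or $\alpha_t$. If position $q$ of a disjunction is false, its wire starts with color $\alpha_0$. By induction $w_t$ has color $\alpha_t$, and so $w_{L-1}$ has color $q$. If all three positions were false, no color would be left for the disjunction vertex.

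A *$\tau$-walk* in a digraph is a sequence $u_0,\dots,u_L$ of vertices, not necessarily distinct, in which consecutive vertices are joined by arcs directed as in a wire of type $\tau$.

*Fact c).* For every $\tau$-walk $u_0,\dots,u_L$ in $G(A)$ there is a wire $w_0,\dots,w_L$ of type $\tau$ with $u_t=w_t$ for $t\in\{0,1,L-1,L\}$.

A directed walk that meets a hub has at most four arcs, the longest possibility being $w_0,w_1,h_0,h_1,h_2$. The first and third runs have at least five arcs each, so they avoid the hubs. The second run, read in reverse, is a directed walk ending at $u_a$. No arc leaves the set of hubs, so this run avoids them too.

Assign *levels* to the vertices other than hubs, starting with level 0 for the variables, so that every arc raises the level by one. A wire rises to level $a$, descends to $a-b\ge2$, and rises to $L-2b=H$. Hence the disjunctions have level $H$. All inner vertices of wires, and all guards, have levels strictly between 0 and $H$.

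The walk gains $H$ levels. So $u_0$ is a variable, $u_L$ is a disjunction, and the other $u_t$ have levels strictly between 0 and $H$. These other vertices therefore all lie among the inner vertices and guards of a single wire $w'_0,\dots,w'_{L'}$, of some type $\tau'$. Moreover, the first and last arcs of the walk are those of this wire.

Let $a'=\tau'+4$. The first run of the walk follows the wire, and $w'_{a'}$ has no outgoing arc, so $a\le a'$. To reach the end of the wire, the walk must at some time step from $w'_{a'}$ to $w'_{a'+1}$, against the direction of the arc. This step belongs to its second run, where all levels are at most $a$. Thus $a'\le a$, and $\tau'=\tau$.

*The second inequality.* Let $C$ be consistent with $E^+$ and $E^-$; in particular, it is nonempty. By Fact a), $G(C)$ maps into every $G(A_i)$ and has at most $M|C|$ arcs. By (2) and Fact b), it is not 3-colorable.

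*The first inequality.* Let $\Pi$ be the product of the $A_i$, and let $D$ be any subset of the product of the $G(A_i)$. By Fact a), each projection induces a homomorphism from $G(\Pi)$ to $G(A_i)$. A vertex of $G(\Pi)$ is determined by its $n$ images, and we identify it with this tuple. In particular, for $\lambda=(\lambda_1,\dots,\lambda_n)\in\Pi$, the coordinates of the wire $(\lambda,\tau)$ are the wires $(\lambda_i,\tau)$. Define

$$C=\{\lambda\in\Pi : D\text{ contains the first arc of some wire }(\lambda,\tau)\}.$$

Different wires have different first arcs, so $|C|\le|D|$. We show that $D$ is 3-colorable whenever $\Phi(C)$ is satisfiable. By (2) and Lemma 2, this proves the inequality.

Let $\nu$ satisfy $\Phi(C)$. A vertex $u$ of $D$ lies *over* its first coordinate, which is a vertex of $G(A_1)$. We define a color $\chi(u)$ by the following rules, in this order.

(i) Over $h_c$, use $c$. Over the guard of $w_t$, use $\alpha_{t+1}$.

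(ii) Over a variable, use $\nu(u)$ if $u$ is a variable of $\Phi(C)$, and 0 otherwise.

(iii) Over a disjunction, use a position of $u$ that is true under $\nu$ if $u$ is a disjunction of $\Phi(C)$, and 0 otherwise.

(iv) Fix a wire $w_0,\dots,w_L$ of $G(A_1)$. For $0\le t\le L-2$, call a vertex $u$ over $w_t$ *active* for this wire if there are $u_0,\dots,u_t=u$ such that $u_j$ lies over $w_j$, consecutive vertices are adjacent in $D$, and $\chi(u_0)=\alpha_0$. For $1\le t\le L-2$, use $\alpha_t$ on active vertices and $\alpha_{t-1}$ on the others. By (ii), the same description holds for $t=0$.

(v) Over $w_{L-1}$, on a wire with position $q$, use $\alpha_{L-2}$ if $u$ has an out-neighbor of color $q$ in $D$. Otherwise use $\alpha_{L-1}=q$.

Every vertex over $w_t$, for $0\le t\le L-1$, has color $\alpha_{t-1}$ or $\alpha_t$. Hence all arcs with an end over a hub or a guard are properly colored. It remains to check the arcs over wires.

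Consider first an arc $(u,v)$ over $(w_{L-1},w_L)$. All out-neighbors of $u$ lie over $w_L$, and we claim that they have the same color. If none of them is a disjunction of $\Phi(C)$, all have color 0. If one of them is, then every coordinate of $u$ is the last inner vertex of a wire. Such a vertex has only one out-neighbor, and hence so does $u$. This proves the claim, and rule (v) gives $\chi(u)\ne\chi(v)$.

Now consider adjacent vertices $u$ over $w_t$ and $v$ over $w_{t+1}$, where $t\le L-2$. Their colors can be equal only if both are $\alpha_t$, and in that case $u$ is active. If $t<L-2$, then $v$ is active as well and has color $\alpha_{t+1}$, a contradiction.

If $t=L-2$, rule (v) gives an out-neighbor of $v$ of color $q$. We obtain in $D$ a $\tau$-walk $u_0,\dots,u_L$, where $\tau$ is the type of the wire, with

$$\chi(u_0)=\alpha_0\quad\text{and}\quad\chi(u_L)=q.$$

Each coordinate of this walk is a $\tau$-walk in some $G(A_i)$. Fact c) yields wires $(\lambda_i,\tau)$ with the same first and last arcs as these coordinates. The $\lambda_i$ all have the signed predicate specified by $\tau$, so $\lambda=(\lambda_1,\dots,\lambda_n)$ belongs to $\Pi$. The arc $(u_0,u_1)$ of $D$ is the first arc of $(\lambda,\tau)$, so $\lambda\in C$.

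Consequently, $u_L$ is a disjunction of $\Phi(C)$, and $u_0$ is the variable in its position $q$. By (ii) this position is false under $\nu$, and by (iii) it is true. This contradiction shows that $\chi$ is a 3-coloring. □

**Theorem 5.** *The bounded ILP-consistency problem with $E^-=\{K_3\}$ is $\Sigma_2^P$-complete. Moreover, given a set $E^+$ of digraphs and $k$ in unary, it is $\Sigma_2^P$-hard to distinguish between the following cases:*

1. *some consistent clause has at most $k$ literals;*
2. *there is no consistent clause of any size.*

PROOF. *Membership in $\Sigma_2^P$.* As in [8], guess a clause with at most $k$ literals and test it against the examples with an $\mathbf{NP}$ oracle.

*$\Sigma_2^P$-Hardness.* Apply Proposition 4 to the instance of Lemma 3, and multiply the bound by $M$. A valid formula gives case 1, and an invalid one gives case 2. □

Several features of Theorem 5 are necessary unless the polynomial hierarchy collapses.

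- If the negative example has at most two constants and all predicates are at most binary, subsumption into it is a 2SAT problem. Bounded consistency is then in $\mathbf{NP}$.
- If the number of positive examples is bounded, their product has polynomial size. The two cases can then be separated in $\mathbf{coNP}$.
- If the positive examples are undirected graphs, the cases can again be separated in $\mathbf{coNP}$. Indeed, a product of undirected graphs is 3-colorable only if one of its factors is [7].

The classical obstacle to learning clauses is the $\mathbf{NP}$-hardness of subsumption. Theorem 5 shows that an oracle for subsumption does not make learning feasible.

**Corollary 6.** *Consider clauses over the single predicate $arc$, and algorithms with an $\mathbf{NP}$ oracle. Unless the polynomial hierarchy collapses, the following hold.*

1. *No polynomial-time algorithm, given $E^+$ and a unary $k$ with $\operatorname{opt}(E^+,\{K_3\})\le k$, always finds a consistent clause, of whatever size.*
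2. *No randomized algorithm PAC-learns these clauses from random examples, with a clause as output, in time polynomial in $1/\epsilon$, $1/\delta$, and given bounds on the sizes of the target and the examples.*

PROOF. For the first statement, run the algorithm for its allotted time on an instance of Theorem 5, and check its output with the oracle. This separates the two cases, so $\Sigma_2^P=\mathbf P^{\mathbf{NP}}$.

For the second, use the uniform distribution on the labeled examples, with target size $k$, $\delta=1/3$ and $\epsilon=1/(|E^+|+2)$. Run the learner for its allotted time and check its output. In case 1 the output is consistent with probability at least $2/3$. In case 2 it never is. Thus $\Sigma_2^P\subseteq\mathbf{BPP}^{\mathbf{NP}}$. The theorem that $\mathbf{NP}\subseteq\mathbf{BPP}$ implies $\mathbf{PH}\subseteq\mathbf{BPP}$ [18] relativizes, so the hierarchy collapses to $\mathbf{BPP}^{\mathbf{NP}}\subseteq\Sigma_3^P$. □

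## 4 Further Complexity Results

In this section we treat binary size bounds and arbitrary fixed negative examples. Both need instances whose gap exceeds the factor $M$ lost in Proposition 4. The following lemma supplies them at the polynomial and at the exponential scale.

**Lemma 7.** *Fix a set of pairs $V\in\mathbf{NP}$. Let $w$ be a string and $n\ge\max(2,|w|)$ a power of two. In time polynomial in $|w|+\log n$, one can compute $E^+$, $E^-$ and a positive integer $K\le n^{O(1)}$ in binary such that:*

1. *if $(w,x)\notin V$ for some $x\in\{0,1\}^n$, then $\operatorname{opt}(E^+,E^-)\le2K$;*
2. *otherwise, $\operatorname{opt}(E^+,E^-)>nK$.*

*The product of the positive examples can be computed in time $n^{O(1)}$.*

PROOF. *Encoding the witness.* Let $F$ be the field with $n^4$ elements, and let $I=\{1,\dots,n\}\times F\times F$. For a bit string $u=u_1\cdots u_\ell$ with $1\le\ell\le n$, put

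$$\Gamma(u)=\Big\{\Big(\ell,\ z,\ \sum_{i\le\ell}u_iz^{i-1}\Big):z\in F\Big\}\subseteq I.$$

This set has $n^4$ elements. The sets of two distinct strings of the same length share fewer than $n$ elements.

Call $u$ *present* in $U\subseteq I$ if $\Gamma(u')\subseteq U$ for every nonempty prefix $u'$ of $u$, including $u$ itself. If $|U|\le n^6$, fewer than $2n^2$ strings of each length are present. Otherwise we would have

$$|U|\ \ge\ 2n^2\cdot n^4-\binom{2n^2}{2}n\ >\ 2n^6-2n^5\ \ge\ n^6.$$

Let $\mathcal M$ be the following nondeterministic one-tape machine. Its input consists of $w$, the number $n$ in binary, and the characteristic vector of a set $U\subseteq I$. It rejects if $|U|>n^6$. Otherwise it lists the present strings, extending them one bit at a time. It accepts after guessing and checking a certificate of $(w,x)\in V$ for every present $x$ of length $n$. It runs in time $n^{O(1)}$, including the construction of $F$.

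In case 1, choose $x$ with $(w,x)\notin V$, and let $U_x$ be the union of the sets $\Gamma(u)$ over its nonempty prefixes. Then $|U_x|=n^5$, and $\mathcal M$ rejects every superset of $U_x$. In case 2, $\mathcal M$ accepts every $U$ with $|U|\le n^6$.

*A system of constraints.* Take the usual $t\times t$ computation tableau of $\mathcal M$, over a fixed alphabet containing 0 and 1. Here $t$ is a sufficiently large fixed power of $n$. We assume that acceptance is shown in a designated cell of the last row. The *tableau constraints* are the following.

- Each cell of row 0 has a unary constraint. The interval $J$ of cells that holds the vector of $U$ may contain 0 or 1. All other cells contain their prescribed initial symbols.
- Each $2\times3$ window is legal.
- The designated cell shows acceptance.

There are $t+(t-1)(t-2)+1\le t^2$ such constraints. They have a solution with the vector of $U$ on $J$ iff $\mathcal M$ accepts $U$. We identify $J$ with $I$.

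We use terms $(i,j,r)$ with $0\le i,j<t$ and $0\le r<t^2$. The cell in column $i$ and row $j$ is $(i,j,0)$. For each $i\in J$ add a *chain* of $t^2$ constraints, numbered by $r$. Constraint $t^2-1$ gives $(i,0,t^2-1)$ the value 1. For $r<t^2-1$, constraint $r$ restricts the values of $(i,0,r+1)$ and $(i,0,r)$ to the pairs $(0,0),(0,1),(1,1)$. A complete chain forces the value 1 in cell $i$ of row 0.

Put $K=n^5t^2$. In case 1, the tableau constraints together with the chains of $U_x$ are unsatisfiable. They number at most $(n^5+1)t^2\le2K$.

In case 2, consider any set of at most $nK=n^6t^2$ constraints. It contains at most $n^6$ complete chains. Let $U$ be the set of their indices, and take an accepting tableau for $U$. Give all terms of complete chains the value 1. In every other chain choose a missing constraint $r_0$. Give $(i,0,r)$ the value 1 for $r>r_0$, and the value 0 for $r\le r_0$. These values agree with the tableau and satisfy the given set of constraints.

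*The examples.* Write each term as a string of $m=4\log_2t$ bits. A *box* is a nonempty relation on terms that is specified by relations $R_1,\dots,R_m$ on $\{0,1\}$: a tuple belongs to the box iff, for every $\ell$, its $\ell$-th bits form a tuple of $R_\ell$.

Fixing a coordinate, leaving it free, and equating coordinates all define boxes. An interval is a disjoint union of $O(m)$ boxes, obtained by fixing leading bits. The successor relation is a disjoint union of at most $m$ boxes, according to the lowest zero bit of the smaller number. A nonempty intersection of boxes is a box.

Our constraints fall into $O(|w|+\log n)$ groups. Within a group, the allowed tuples of values are the same, and the constrained tuples of terms are described by a bounded number of the conditions just listed. We can therefore split the groups into disjoint boxes in time polynomial in $|w|+\log n$.

Introduce one predicate for each box. For $\ell\le m$, the headless positive example $A_\ell$ has constants 0 and 1, and interprets this predicate by $R_\ell$. The single headless negative example $B$ interprets it by the allowed tuples of values of its group.

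The literals of the product of $A_1,\dots,A_m$ are exactly our $n^{O(1)}$ constraints. A set of them maps into $B$ iff it is satisfiable. Lemma 2 completes the proof. □

**Theorem 8.** *With $k$ in binary, the bounded ILP-consistency problem is $\mathbf{NEXP}^{\mathbf{NP}}$-complete. Hardness holds with $E^-=\{K_3\}$ and digraphs as positive examples.*

PROOF. *Membership.* The product of the positive examples has at most exponential size. Guess a subset with at most $k$ literals, and ask the oracle whether it maps into a negative example. This is correct by Lemma 2.

*Hardness.* Let $\mathcal L\in\mathbf{NEXP}^{\mathbf{NP}}$. Choose $V$ and $p$ as in (1), with $p(|w|)>|w|$, and put $n=2^{p(|w|)}$. Apply Lemma 7 and then Proposition 4. This takes time polynomial in $|w|$, and $M$ is polynomial in $|w|$. Hence $2M\le n$ for all but finitely many $w$, and the exceptions can be handled by a table.

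Set $k=nK$. If $w\in\mathcal L$, the resulting optimum is at most $2MK\le k$. Otherwise it exceeds $k$. □

As a by-product, Proposition 4 also transfers the result of [17, 4] on unbounded consistency to the negative example $K_3$. Equivalently, deciding whether the product of a given list of digraphs is 3-colorable is $\mathbf{NEXP}$-complete.

We now turn to other fixed negative examples. Let $N$ be an example with set of constants $\Delta$. For a finite nonempty set $S$, let $N^S$ be the product of copies of $N$ indexed by $S$. Its terms are functions from $S$ to $\Delta$.

A *polymorphism* of $N$ is a map $f:\Delta^S\to\Delta$ that sends $N^S$ into $N$. For $\pi:S\to S'$, the map $f^\pi$ given by $f^\pi(u)=f(u\circ\pi)$, for $u\in\Delta^{S'}$, is again a polymorphism. A *Siggers polymorphism* is a 4-ary polymorphism satisfying $f(a,r,e,a)=f(r,a,r,e)$ for all $a,r,e\in\Delta$. For instance, $K_3$ has none, because $(0,1,2,0)$ and $(1,0,1,2)$ are adjacent in its fourth power.

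We use two published results, viewing $N$ as a finite relational structure over its signed predicates.

**(A)** (Bulatov [3], Zhuk [19].) If $N$ has a Siggers polymorphism, then $C\to N$ is decidable in time polynomial in the size of $C$.

**(B)** (Barto, Opršal and Pinsker [2], with [15, 11].) If $N$ has no Siggers polymorphism, one can assign to each polymorphism $f:\Delta^S\to\Delta$ an element $\xi(f)\in S$ such that $\xi(f^\pi)=\pi(\xi(f))$ for all $\pi:S\to S'$.

A negative example that maps into another one can be deleted without changing the set of consistent clauses. So the next theorem covers every fixed finite set of negative examples.

**Theorem 9.** *Fix a finite nonempty set $\mathcal N$ of examples, none of which maps into another. Consider the bounded ILP-consistency problem with $E^-=\mathcal N$.*

1. *If every member of $\mathcal N$ has a Siggers polymorphism, the problem is in $\mathbf{NP}$.*
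2. *Otherwise it is $\Sigma_2^P$-complete, even with a single positive example $A$. Moreover, for some $\delta>0$ it is $\Sigma_2^P$-hard to distinguish $\operatorname{opt}(\{A\},\mathcal N)\le k$ from $\operatorname{opt}(\{A\},\mathcal N)>|A|^\delta k$.*

PROOF. *Membership.* In the first case, guess a clause together with its substitutions into the positive examples, and check the negative examples by (A). Membership in $\Sigma_2^P$ is as in Theorem 5.

*$\Sigma_2^P$-Hardness.* Let $N\in\mathcal N$ have no Siggers polymorphism, and let $\Delta$ be its set of constants. Let $S$ be the set of the six arcs of $K_3$, with projections $\pi_1,\pi_2:S\to\mathbb Z_3$. Put $c=|N|^6$, so that $|N^S|\le c$.

For a nonempty digraph $G$ and an arc $e=(v_1,v_2)$ of $G$, define a map $\eta_e$ on $\Delta^S$ as follows.

- The constant function with value $d$ is sent to $d$.
- For $j\in\{1,2\}$ and nonconstant $g:\mathbb Z_3\to\Delta$, the function $g\circ\pi_j$ is sent to a new term $(v_j,g)$.
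- Every other function $u$ is sent to a new term $(e,u)$.

This is well defined. The function $g\circ\pi_j$ determines $g$, and $g\circ\pi_1=g'\circ\pi_2$ forces $g$ and $g'$ to be constant. Put

$$\Lambda(G)=\bigcup_{e\in G}N^S\eta_e.$$

If $N$ has a head, then the only positive literal of $N^S$ has constant functions as arguments. All copies share this literal, so $\Lambda(G)$ is Horn. The constant functions also show that $N\subseteq\Lambda(G)$.

We claim that $\Lambda(G)\to N$ iff $G$ is 3-colorable.

*If part.* Let $\chi$ be a 3-coloring. Fix each $d\in\Delta$, send $(v,g)$ to $g(\chi(v))$, and send $(e,u)$ to $u(\chi(v_1),\chi(v_2))$ for $e=(v_1,v_2)$. Composed with $\eta_e$, this map is a projection. So it sends each copy of $N^S$ into $N$.

*Only if part.* Let $\vartheta$ map $\Lambda(G)$ into $N$, and extend it arbitrarily to the terms above that occur in no literal. Each $f_e=\vartheta\circ\eta_e$ is a polymorphism. For $e=(v_1,v_2)$, the polymorphism $f_e^{\pi_j}$ depends only on the vertex $v_j$; call it $f_{v_j}$. By (B), $(\xi(f_{v_1}),\xi(f_{v_2}))=\xi(f_e)\in S$. Hence $v\mapsto\xi(f_v)$ is a 3-coloring.

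The claim implies

$$\operatorname{opt}(\{G\},\{K_3\})\ \le\ \operatorname{opt}(\{\Lambda(G)\},\mathcal N)\ \le\ c\cdot\operatorname{opt}(\{G\},\{K_3\}). \tag{3}$$

Indeed, let $G'\subseteq G$ be non-3-colorable. Then $\Lambda(G')\subseteq\Lambda(G)$ has at most $c|G'|$ literals and does not map into $N$. Since it contains $N$, it maps into no other member of $\mathcal N$ either. Conversely, a consistent $C\subseteq\Lambda(G)$ is contained in $\Lambda(G')$ for some $G'\subseteq G$ with $|G'|\le|C|$. By the claim, $G'$ is not 3-colorable.

Now let $\mathcal L$ be $\Sigma_2^P$-complete, with $V$ and $p$ as in (1). Given $w$ and a power of four $n\ge\max(p(|w|),|w|,4)$, apply Lemma 7 and compute the product $\Pi$ of its positive examples. Apply Proposition 4 with $\Pi$ as the only positive example, and let $A=\Lambda(G(\Pi))$.

The factor $M$ is bounded in terms of the negative example and the predicates alone. It is therefore at most a fixed polynomial in $|w|+\log n$. Choose $n$ polynomially bounded in $|w|$ and so large that $2cM\le\sqrt n$. The whole construction then takes polynomial time.

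Put $k=\sqrt n\,K$. By Lemma 2, Lemma 7, Proposition 4 and (3), the optimum is at most $2cMK\le k$ if $w\in\mathcal L$. Otherwise it exceeds $nK=\sqrt n\,k$. Since $|A|\le n^{O(1)}$, we have $\sqrt n\ge|A|^\delta$ for some fixed $\delta>0$. □

Finally, the stronger results for $K_3$ extend to every hard example if a relation may be given several names. For an example $N$ and $c=|N|^6$, obtain $N^*$ by replacing each body atom $p(\bar d)$ with $p^1(\bar d),\dots,p^c(\bar d)$, where the $p^j$ are new predicates. The examples $N$ and $N^*$ have the same polymorphisms.

**Theorem 10.** *If $N$ has no Siggers polymorphism, then Theorems 5 and 8 hold with $N^*$ in place of $K_3$, for positive examples over the predicates of $N^*$.*

PROOF. Number the body atoms of $N^S$; there are at most $c$ of them. Define $\Lambda^*(G)$ like $\Lambda(G)$, but in every copy of $N^S$ give the predicate of the $j$-th body atom the superscript $j$. A map sends $\Lambda^*(G)$ into $N^*$ iff it sends $\Lambda(G)$ into $N$. So the proof of (3) applies to $\Lambda^*$ and $\{N^*\}$.

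Let $G$ be the product of nonempty digraphs $G_1,\dots,G_n$. Consider the injective renaming

$$d\mapsto(d,\dots,d),\qquad((v_i)_i,g)\mapsto((v_i,g))_i,\qquad((e_i)_i,u)\mapsto((e_i,u))_i.$$

It sends the $j$-th body atom of the copy for $(e_1,\dots,e_n)$ to the product of the $j$-th body atoms of the copies for $e_1,\dots,e_n$. Atoms with different numbers have different predicates. Hence the product of the $\Lambda^*(G_i)$ has no further body atoms, and it is a copy of $\Lambda^*(G)$.

By Lemma 2 and (3), replacing each $G_i$ by $\Lambda^*(G_i)$, and $K_3$ by $N^*$, multiplies the optimum by a factor between 1 and $c$. Thus the inequalities of Proposition 4 hold for $N^*$, with $cM$ in place of $M$. The hardness proofs of Theorems 5 and 8 use nothing else about $K_3$. □

We leave open for which examples other than $K_3$ the repetition of predicates in Theorem 10 can be avoided.
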